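\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\sign}{sign}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bSig}{\boldsymbol{\Sigma}}
\newcommand{\bTh}{\boldsymbol{\Theta}}
\newcommand{\bOm}{\boldsymbol{\Omega}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]

\title{\Large\textbf{Shape theory and the elliptical generator:\\ even and odd dimensions}}
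\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work determines how much of the generator of a noncentral elliptical model can be read from its shape distribution. The reflection shape distribution retains exactly the bivariate marginal of the error on a disc whose radius is the size of the mean. As a result, the Gaussian and Kotz distributions are reproduced exactly by bounded errors, and also by errors with infinite mean. Excluding reflections changes nothing in even dimensions. In odd dimensions, for a mean of full rank, it makes the whole generator identifiable, and the minimax rate for bounded errors that may exceed the size of the mean is $1/\log n$. We also find the probability that the errors reverse the handedness of a figure, and we show that the complex Watson law is the shape distribution of a scale mixture of normals.
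\end{abstract}

\section{Introduction}

Exact shape distributions for Gaussian landmarks were obtained by \citet{MD89} in the plane and by \citet{GM93} in any dimension. \citet{DC10} considered the noncentral elliptical model via the singular value decomposition (SVD). They expanded its shape density in zonal polynomials, noted that the central distribution is the same for all generators $h$, and used noncentral shape data to choose among three generators. Work on consistency and identifiability has concentrated on the mean and the covariance; see \citet{L93}, \citet{KM97} and \citet{DC17}.

Choosing a generator from shapes raises a prior question, which we have not found in this literature: \emph{which generators have the same noncentral shape distribution?} The zonal series involves derivatives of $h$ of all even orders, and so suggests that nothing is lost.

We answer the question for $N\geq K+2$ landmarks in $K$ dimensions, with the mean and scatter matrices held fixed, and without smoothness or moment conditions. Let $\bOm$ be the noncentrality matrix. Two generators have the same reflection shape distribution if and only if their bivariate marginals agree on the disc of radius $(\tr\bOm)^{1/2}$. The central invariance is the case in which this disc shrinks to a point. If reflections are excluded, the answer is the same for even $K$. For odd $K$ and a mean of full rank, however, distinct generators always have distinct shape distributions. Thus in three dimensions the tails of the errors are recovered from one additional bit per specimen, its handedness, while in the plane they cannot be recovered at all.

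The odd case rests on a classical principle: a nonzero function and its Hilbert transform cannot both vanish on an interval. This principle is used in interior tomography \citep{CNDK08}, and \citet{APS16} give quantitative forms of it. Here the reflection shape and the handedness turn out to supply the two members of such a pair.

Section \ref{sec:main} reduces the problem to a single angle. The reflection shape distribution is treated in Section \ref{sec:refl}, and the distribution excluding reflection in Section \ref{sec:excl}. Section \ref{sec:rate} gives the rates of estimation. Section \ref{sec:models} applies the results to the Gaussian, Kotz and complex Watson models and to the mouse vertebra example.

\section{Main principle and the deviation angle}\label{sec:main}

Let $\bX:N\times K$ be elliptical with location $\bmu_{\bX}$ and positive definite scatter matrices $\bSig_{\bX}$ and $\bTh$. Let $\mathbf{L}$ be a sub-Helmert matrix. Following \citet{DC10}, put
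$$
\bY=\mathbf{L}\bX\bTh^{-1/2},\quad \bmu=\mathbf{L}\bmu_{\bX},\quad
\bSig=\mathbf{L}\bSig_{\bX}\mathbf{L}',\quad \bOm=\bSig^{-1}\bmu\bTh^{-1}\bmu',
$$
and write $M=(N-1)K$ and $\omega=\tr\bOm$. The generator $h$ is taken in dimension $M$, so that $\bY$ has density
$|\bSig|^{-K/2}h(\|\bSig^{-1/2}(\bY-\bmu\bTh^{-1/2})\|^{2})$.
The norm is that of the inner product $\langle\bA,\bB\rangle=\tr\bA'\bB$.

The $G$-shape of $\bY$ is its orbit $\{r\bY\bH: r>0,\ \bH\in G\}$, which is what the SVD shape coordinates describe. It is the \emph{reflection shape} when $G=O(K)$, and the \emph{shape} (excluding reflection) when $G=SO(K)$.

Throughout, $K\geq1$, $N\geq K+2$, and $\bmu\neq0$, $\bSig$, $\bTh$ are fixed. We call
$$
G=SO(K),\qquad K\text{ odd},\qquad \rank\bmu=K
$$
the \emph{odd case}. The letters $c,C$ denote positive constants, not depending on the generator, which may change from line to line.

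Left multiplication by a nonsingular matrix induces a bijection of the orbits. We may therefore replace $\bY$ by
$$
\bZ=(\omega\bSig)^{-1/2}\bY=\bA+\bE,\qquad \bE=R\bU .
$$
Here $\|\bA\|=1$, $\rank\bA=\rank\bmu$, $\bU$ is uniform on the unit sphere of $\mathbb{R}^{M}$, and $R>0$ is independent of $\bU$. Thus $R$ is the size of the error relative to that of the mean. We allow $R$ to have any law on $(0,\infty)$. When there is a generator, $\omega R^{2}$ has density $\pi^{M/2}y^{M/2-1}h(y)/\Gamma(M/2)$.

Let $\varepsilon$ be one coordinate of $\bE$, and let $\rho$ be the length of the projection of $\bE$ on a fixed plane. Since $\Prob(\rho^{2}/R^{2}>x)=(1-x)^{M/2-1}$ for $0\leq x<1$,
\begin{equation}\label{eq:weyl}
\Prob(\omega\rho^{2}>t)=\pi^{M/2}I^{M/2}h(t),\qquad
I^{\alpha}f(t)=\frac{1}{\Gamma(\alpha)}\int_{t}^{\infty}(y-t)^{\alpha-1}f(y)\,dy .
\end{equation}
We shall often \emph{cancel a beta factor}. If $X>0$ and $\beta$ is an independent beta variable (or $\beta=1$), then the law of $\beta X$ determines that of $X$, because $\E\beta^{is}$ is a quotient of gamma functions and has no real zeros.

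Let $\theta\in[0,\pi]$ be the angle between $\bZ$ and $\bA$. Then
\begin{equation}\label{eq:tn}
\bZ/\|\bZ\|=\cos\theta\,\bA+\sin\theta\,\bV,
\end{equation}
where $\bV$ is uniform on the unit sphere of $\bA^{\perp}$ and independent of $\theta$. Let $w$ be the law of a coordinate of $\bU$. Let $P_{k}$ be its orthogonal (Gegenbauer) polynomials, with $P_{k}(1)=1$, and put $a_{k}=\E P_{k}(\cos\theta)\in[-1,1]$. The Funk--Hecke formula states that, for every harmonic homogeneous polynomial $\psi$ of degree $k$,
\begin{equation}\label{eq:fh}
\E\,\psi(\bZ/\|\bZ\|)=a_{k}\,\psi(\bA).
\end{equation}

The angle $\theta$ is not a function of the shape. The first lemma finds coefficients $a_{k}$ that can nevertheless be observed.

\begin{lem}\label{lem:visible}
Let $\Lambda$ consist of the even integers $k\geq2$ and, in the odd case, also of the odd integers $k\geq K$.
\begin{enumerate}
\item For $k\in\Lambda$ there are a function $\psi_{k}$ of the $G$-shape and a number $\tau_{k}\geq ck^{-K^{2}}$ such that $|\psi_{k}|\leq1$ and $\E\psi_{k}=\tau_{k}a_{k}$ for every law of $R$.
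\item Outside the odd case, the laws of the $G$-shape and of $\cos^{2}\theta$ determine each other.
\end{enumerate}
\end{lem}

\begin{proof}
1. As $N-1>K$, there is $\bB:(N-1)\times K$ with $\|\bB\|=1$ and $\bA'\bB=0$. Extend the inner product bilinearly, let $(d\bH)$ be the Haar probability, and put
$$
\psi_{k}(\bZ)=\int_{G}\langle\bZ\bH,\bA+i\bB\rangle^{k}(d\bH).
$$
This polynomial is $G$-invariant and bounded by $1$ on the unit sphere. It is harmonic because $\langle\bA+i\bB,\bA+i\bB\rangle=0$. We evaluate it at $\bZ/\|\bZ\|$. By (\ref{eq:fh}), its mean is $\tau_{k}a_{k}$, where
$$
\tau_{k}=\psi_{k}(\bA)=\int_{G}(\tr\bA'\bA\bH)^{k}(d\bH).
$$
The integrand is at least $1/2$ on the set $\|\bH-\bI\|\leq1/(2k)$. This set has measure at least $ck^{-K^{2}}$, since $O(k^{K^{2}})$ translates of it cover $G$. This proves the bound for even $k$.

In the odd case, $\tr\bA'\bA\bH=-1$ would force $\bA\bH=-\bA$, and hence $\bH=-\bI\notin SO(K)$. By compactness, the negative part of the integrand is exponentially small in $k$. The bound therefore holds for all large odd $k$, and it remains to see that $\tau_{k}>0$ for every odd $k\geq K$. We have
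$$
\tau_{k}=\tr\left[(\bA'\bA)^{\otimes k}\,\Pi\right],\qquad \Pi=\int_{G}\bH^{\otimes k}(d\bH).
$$
The first factor is positive definite, and $\Pi$ is the orthogonal projection on the invariant tensors. The product of the determinant and $(k-K)/2$ inner products is such a tensor. Hence $\Pi\neq0$ and $\tau_{k}>0$.

2. The even $a_{k}$ give the moments of $\cos^{2}\theta$, so part 1 proves one direction. For the other, we claim that the $G$-shapes of $\bZ$ and $-\bZ$ have the same law. This is clear if $-\bI\in G$. Otherwise $K$ is odd and $\rank\bA<K$, so there is a reflection $\bJ$ with $\bA\bJ=\bA$. Then $-\bJ\in SO(K)$, so $-\bZ$ has the shape of $\bZ\bJ$, which is distributed as $\bZ$. The claim allows us to multiply (\ref{eq:tn}) by an independent random sign. The law of the result depends only on that of $\cos^{2}\theta$.
\end{proof}

Next we express the law of $\cos^{2}\theta$ in terms of the errors.

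\begin{lem}\label{lem:clip}
The laws of $\cos^{2}\theta$ and of $\min(\rho,1)$ determine each other.
\end{lem}

\begin{proof}
Identify the plane spanned by $\bA$ and $\bB$ with $\mathbb{C}$. The projection of $\bZ$ on it is $1+\rho\zeta$, where $\zeta=e^{i\phi}$ is uniform and independent of $\rho$. Let $\gamma$ be the argument of this projection, and condition on $\rho$. If $\rho\geq1$, then
$$
e^{2i\gamma}=\frac{\zeta(1+\rho\zeta)}{\zeta+\rho}
$$
extends holomorphically to $|\zeta|\leq1$ and vanishes at $0$. So $\E e^{2ij\gamma}=0$ for $j\geq1$, and $\sin^{2}\gamma$ is distributed as $\sin^{2}\phi$. If $\rho<1$, then
$$
\sin\gamma=\frac{\rho\sin\phi}{|\rho+\zeta|}=\rho\sin\arg(1+\rho^{-1}\zeta),
$$
and the first case applies to the last factor. Together with (\ref{eq:tn}), this gives
$$
\sin^{2}\gamma\overset{d}{=}\min(\rho,1)^{2}\sin^{2}\phi,\qquad
\tan^{2}\gamma=\langle\bV,\bB\rangle^{2}\tan^{2}\theta .
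$$
All these variables are almost surely positive and finite. Now cancel the beta factors $\sin^{2}\phi$ and $\langle\bV,\bB\rangle^{2}$.
\end{proof}

The last lemma collects the even and odd coefficients in one holomorphic function. Take the branch of $\log$ with argument in $[0,\pi]$ on the closed upper half-plane, and let $\log x=\sum_{k}\ell_{k}P_{k}(x)$ in $L^{2}(w)$.

\begin{lem}\label{lem:log}
Let $\Phi(z)=\E\log\{(z+\varepsilon)/(1+|\varepsilon|)\}$. Then
\begin{equation}\label{eq:phi}
\Phi=c_{0}+\sum_{k\geq1}\ell_{k}a_{k}P_{k}\quad\text{in }L^{2}(w),
\end{equation}
where $c_{0}$ depends on the law of $R$ and $|c_{0}|\leq C$. The primitive $\int_{0}^{z}\Phi$ is holomorphic in the upper half-plane and continuous on its closure. It is bounded on bounded sets, uniformly in the law of $R$.
\end{lem}

\begin{proof}
For a unit vector $\xi\in\mathbb{R}^{M}$ put $x=\langle\xi,\bA\rangle$. Then
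$$
\log\frac{\langle\xi,\bZ\rangle}{\|\bZ\|}
=\log\frac{x+\langle\xi,\bE\rangle}{1+|\langle\xi,\bE\rangle|}
+\log\frac{1+|\langle\xi,\bE\rangle|}{1+R}+\log\frac{1+R}{\|\bZ\|}.
$$
The first term has mean $\Phi(x)$. The second lies between $\log|\langle\xi,\bU\rangle|$ and $0$. The third lies between $0$ and $\log(2/|\langle\bB,\bU\rangle|)$, since $\|\bZ\|\geq\max(1,R)|\langle\bB,\bU\rangle|$. Thus the last two terms have bounded means, and these means do not depend on $\xi$.

The map $f\mapsto\E f(\langle\xi,\bZ\rangle/\|\bZ\|)$ is a contraction from $L^{2}(w)$ to $L^{2}$ of the sphere. By (\ref{eq:fh}) it sends $P_{k}$ to $a_{k}P_{k}(x)$. This proves (\ref{eq:phi}).

Finally, the integral of $|\log\{(s+e)/(1+|e|)\}|$ over the segment $s\in[0,z]$ is bounded for bounded $z$, uniformly in $e\in\mathbb{R}$. The remaining assertions follow from Fubini's theorem and dominated convergence.
\end{proof}

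\section{Reflection shape distribution}\label{sec:refl}

We can now describe all the models that share a reflection shape distribution.

\begin{thm}\label{th:refl}
Two laws of $R$ give the same reflection shape distribution if and only if they give the same law to $\min(\rho,1)$. For generators $h$ and $\tilde h$, this holds if and only if
\begin{equation}\label{eq:fibre}
\int_{t}^{\infty}(y-t)^{M/2-1}\{h(y)-\tilde h(y)\}\,dy=0\qquad\text{for } 0\leq t<\tr\bOm .
\end{equation}
\end{thm}

\begin{proof}
Combine part 2 of Lemma \ref{lem:visible}, Lemma \ref{lem:clip} and (\ref{eq:weyl}).
\end{proof}

For $\bOm=0$ the condition is empty, in agreement with the central invariance.

\begin{cor}\label{cor:even}
If $M$ is even, then (\ref{eq:fibre}) holds if and only if $h=\tilde h$ almost everywhere on $(0,\omega)$ and
$$
\int_{\omega}^{\infty}y^{j}h(y)\,dy=\int_{\omega}^{\infty}y^{j}\tilde h(y)\,dy,\qquad j=0,\ldots,M/2-1 .
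$$
\end{cor}

\begin{proof}
Differentiating (\ref{eq:fibre}) $M/2$ times gives $h=\tilde h$ almost everywhere on $(0,\omega)$. When this equality holds, the left side of (\ref{eq:fibre}) is a polynomial in $t$. Its coefficients are nonzero multiples of the differences of the stated moments.
\end{proof}

A generator must also be nonnegative. The next result shows that this still leaves the far tail entirely free.

\begin{thm}\label{th:tail}
Let the generator $h$ be bounded below by a positive constant on an interval $[y_{0},y_{1}]$, with $\omega<y_{0}<y_{1}$. Let $g\geq0$ satisfy $\int_{1}^{\infty}y^{M/2-1}g(y)\,dy<\infty$. Then, for every large $s$, some generator equal to $g$ on $(s,\infty)$ has the same reflection shape distribution as $h$.

A generator continuous on $(0,\infty)$ is determined by its reflection shape distribution if and only if it vanishes on $(\omega,\infty)$.
\end{thm}

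\begin{proof}
Put $\alpha=M/2$ and $m=\lceil\alpha\rceil$. For smooth $f$ on $[0,\infty)$ vanishing beyond $y_{1}$, define $D^{\alpha}f=(-1)^{m}I^{m-\alpha}f^{(m)}$, where $I^{0}$ is the identity. Then $I^{\alpha}D^{\alpha}f=f$. Also, $D^{\alpha}f$ vanishes beyond $y_{1}$, and $\sup|D^{\alpha}f|\leq C\sup|f^{(m)}|$ with $C$ depending on $y_{1}$.

If $M$ is even, put $h_{0}=h$. If $M$ is odd, take a nonzero smooth $\varphi\geq0$ with compact support in $(y_{0},y_{1})$. Integration by parts gives
$$
D^{\alpha}\varphi(t)=\frac{1}{\Gamma(-\alpha)}\int(y-t)^{-\alpha-1}\varphi(y)\,dy\neq0,\qquad 0\leq t\leq y_{0}.
$$
So, for a small $\delta$ of suitable sign, $h_{0}=h+\delta D^{\alpha}\varphi$ has a positive lower bound on all of $[0,y_{1}]$. In both cases $I^{\alpha}h_{0}=I^{\alpha}h$ on $[0,\omega]$.

Let $\chi$ be smooth, equal to $1$ on $[0,y_{0}]$ and to $0$ on $[y_{1},\infty)$. For $s>2y_{1}$ put
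$$
u_{s}=(h-g)1_{(s,\infty)},\qquad f_{s}=\chi I^{\alpha}u_{s},\qquad
\tilde h=h_{0}-u_{s}+D^{\alpha}f_{s}.
$$
Then $\tilde h=h$ on $(y_{1},s]$ and $\tilde h=g$ beyond $s$. By dominated convergence, every derivative of $f_{s}$ tends uniformly to $0$ as $s\to\infty$, and hence so does $D^{\alpha}f_{s}$. If $M$ is even, $f_{s}$ is a polynomial of degree less than $\alpha$ on $[0,y_{0}]$, so $D^{\alpha}f_{s}$ is supported in $[y_{0},y_{1}]$. In both cases, therefore, $\tilde h\geq0$ for large $s$. Moreover,
$$
I^{\alpha}\tilde h=I^{\alpha}h_{0}-(1-\chi)I^{\alpha}u_{s}=I^{\alpha}h\quad\text{on }[0,\omega].
$$
At $t=0$ this says that $\tilde h$ is correctly normalized, and Theorem \ref{th:refl} applies.

If a continuous $h$ is positive at a point beyond $\omega$, different choices of $g$ show that it is not determined. If $h$ vanishes beyond $\omega$, then $\rho<1$ almost surely. Any model with the same law of $\min(\rho,1)$ then has the same law of $\rho$, and we cancel the beta factor $\rho^{2}/R^{2}$.
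\end{proof}

If $h$ is taken to be the generator of $\bX$ itself, (\ref{eq:weyl}) holds with $NK$ in place of $M$. So do the results of this section, with the same proofs.

\section{Shape distribution excluding reflection}\label{sec:excl}

A reflection shape corresponds almost surely to two shapes, which are mirror images. They are distinguished by the sign of $\det(\bQ\bZ)$, where $\bQ:K\times(N-1)$ has rank $K$. For a suitable $\bQ$, this is the orientation of the simplex formed by $K+1$ chosen landmarks. We first compute the law of this sign.

\begin{thm}\label{th:hand}
Let $\bQ\bA$ be nonsingular, and let $\mathbf{e}$ be a column of $\bE$. For every law of $R$,
$$
\Prob\{\sign\det(\bQ\bZ)=\sign\det(\bQ\bA)\}
=\tfrac12+\tfrac12\Prob\{\|(\bQ\bA)^{-1}\bQ\mathbf{e}\|<1\}>\tfrac12 .
$$
\end{thm}

\begin{proof}
Neither side changes if $\bQ$ is multiplied on the left by a nonsingular matrix, so assume $\bQ\bQ'=\bI$. Write $\bF=\bQ\bZ=\bF_{0}+\bE_{0}$ with $\bF_{0}=\bQ\bA$. The matrix $\bE_{0}$ is spherical in $\mathbb{R}^{K\times K}$ and has a density, since $K^{2}<M$.

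Let $(dx)$ be the uniform probability on the unit sphere of $\mathbb{R}^{K}$. For nonsingular $\bF_{0}$ and $\|y\|\neq1$, Gauss's solid angle formula for the ellipsoid $x\mapsto\bF_{0}(x+y)$ reads
\begin{equation}\label{eq:gauss}
\int\frac{(1+x'y)\det\bF_{0}}{\|\bF_{0}(x+y)\|^{K}}(dx)=1_{\{\|y\|<1\}}\sign\det\bF_{0}.
\end{equation}
In particular $\sign\det\bF=\int\|\bF x\|^{-K}\det\bF\,(dx)$. The absolute value of this integrand has integral $1$, which justifies the interchanges below.

Fix $x$, and write $\bF=(\bF_{0}+\bE_{0}xx')+\bE_{0}(\bI-xx')$. Changing the signs of rows of the last term preserves both $\bF x$ and the law of $\bE_{0}$. By multilinearity, the average of $\det\bF$ over these $2^{K}$ changes is
$$
\det(\bF_{0}+\bE_{0}xx')=(1+x'y)\det\bF_{0},\qquad y=\bF_{0}^{-1}\bE_{0}x .
$$
Also $\bF x=\bF_{0}(x+y)$. For every $x$, the vector $y$ has the law of $\bF_{0}^{-1}\bQ\mathbf{e}$, so we may substitute the latter inside the expectation. Integrating in $x$ and using (\ref{eq:gauss}), we obtain
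$$
\E\sign\det\bF=\Prob(\|\bF_{0}^{-1}\bQ\mathbf{e}\|<1)\,\sign\det\bF_{0}.
$$
The probability is positive, because a projection of $\bU$ on $K<M$ coordinates charges every neighbourhood of $0$.
\end{proof}

\begin{cor}
The shape distribution splits the reflection shape distribution equally between mirror images if and only if $\rank\bmu<K$.
\end{cor}

\begin{proof}
If $\rank\bmu<K$, then $\bZ\bJ\overset{d}{=}\bZ$ for a reflection $\bJ$ with $\bA\bJ=\bA$. Otherwise apply Theorem \ref{th:hand} with $\bQ=\bA'$.
\end{proof}

For Gaussian errors the sufficiency goes back to \citet{GM93}. The division by $2$ in Section 4 of \citet{DC10} thus requires $\rank\bmu<K$. The next theorem shows that the part it leaves out can determine the generator.

\begin{thm}\label{th:parity}
\leavevmode
\begin{enumerate}
\item If $K$ is even or $\rank\bmu<K$, then two laws of $R$ give the same shape distribution if and only if they give the same reflection shape distribution. All of Section \ref{sec:refl} then applies to shapes.
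\item If $K$ is odd and $\rank\bmu=K$, then the shape distribution determines the law of $R$.
\end{enumerate}
\end{thm}

\begin{proof}
The first assertion follows from part 2 of Lemma \ref{lem:visible}.

For the second, take two models with the same shape distribution, and let $\Delta$ denote the difference of a quantity between them. Lemma \ref{lem:visible} gives $\Delta a_{k}=0$ for all $k\geq K$. By (\ref{eq:phi}), $\Delta\Phi$ agrees almost everywhere on $(-1,1)$ with a polynomial $q$ of degree less than $K$. Hence
\begin{equation}\label{eq:F}
F(z)=\int_{0}^{z}(\Delta\Phi-q)
\end{equation}
vanishes on $[-1,1]$. By Lemma \ref{lem:log} and the Schwarz reflection principle, $F$ vanishes on the whole upper half-plane. Differentiating twice gives
$$
\Delta\E(z+\varepsilon)^{-1}=q'(z).
$$
The left side tends to $0$ as $z\to i\infty$, so $q'=0$. The two laws of $\varepsilon$ therefore have the same Stieltjes transform, and they coincide. Cancel the beta factor $\varepsilon^{2}/R^{2}$.
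\end{proof}

\section{Recovery from a sample}\label{sec:rate}

Let $\mathcal{P}_{b}$ be the set of laws of $R$ on $(0,b]$. Let $\mathcal{W}$ be the Wasserstein distance, that is, the supremum of $|\Delta\E f(R)|$ over $1$-Lipschitz $f$. It equals the $L^{1}$ distance between the distribution functions. The minimax risk is
$$
\mathcal{R}_{n}=\inf_{\hat\nu}\sup_{\nu\in\mathcal{P}_{b}}\E\,\mathcal{W}(\hat\nu,\nu),
$$
where $\hat\nu$ is based on $n\geq2$ independent $G$-shapes. Constants may now depend on $b$. We use three classical facts.
\begin{itemize}
\item Jackson's theorem: on a fixed interval, an $l$-Lipschitz function is uniformly within $Cl/m$ of a polynomial of degree at most $m$.
\item Markov's inequality: on a fixed interval, a polynomial $p$ of degree $m$ satisfies $\sup|p'|\leq Cm^{2}\sup|p|$. For both facts see \citet{DL93}.
\item The two-constants theorem \citep{R95}. Let a holomorphic function on a domain bounded by finitely many circular arcs and segments be continuous up to the boundary. If it is bounded by $C$, and by $\eta\leq C$ on a boundary arc, then it is bounded by $C^{1-c}\eta^{c}$ on any given compact subset, where $c>0$ depends only on the geometry.
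\end{itemize}
The passage from moments to $\mathcal{W}$ in the next proof follows the idea of \citet{KV17}.

\begin{lem}\label{lem:stab}
For two laws in $\mathcal{P}_{b}$ put $d=\sum_{k\in\Lambda}k^{-2}|\Delta\E\psi_{k}|$. If $b\leq1$, then $\mathcal{W}\leq Cd^{c}$. If $b>1$, then in the odd case $\mathcal{W}\leq C/\log(2+1/d)$.
\end{lem}

\begin{proof}
Since $\mathcal{W}\leq b$, we may assume that $d$ is small.

\emph{Step 1.} Replace $\log x$ on $[-\delta,\delta]$ by its linear interpolant. This changes it by $O(\delta^{1/2})$ in $L^{2}(w)$ and makes it $O(1/\delta)$-Lipschitz. Jackson's theorem with $\delta=m^{-2/3}/2$ gives $\|\sum_{k>m}\ell_{k}P_{k}\|_{L^{2}(w)}\leq Cm^{-1/3}$. We have $|\Delta a_{k}|\leq2$, and Lemma \ref{lem:visible} gives $|\Delta a_{k}|\leq Ck^{K^{2}+2}d$ for $k\in\Lambda$. By orthogonality,
\begin{equation}\label{eq:small}
\Big\|\sum_{k\in\Lambda}\ell_{k}\,\Delta a_{k}\,P_{k}\Big\|_{L^{2}(w)}
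\leq C\inf_{m\geq1}\big(m^{K^{2}+2}d+m^{-1/3}\big)\leq Cd^{c}.
\end{equation}

\emph{Step 2.} Let $f$ be $1$-Lipschitz with $f(0)=0$. On $[-b,b]$, its even extension is within $C/m$ of an even polynomial $p$ of degree at most $2m$, and $|p|\leq C$. Let $p^{*}$ be obtained from $p$ by multiplying the coefficient of $x^{2j}$ by $(M/2)_{j}/(1/2)_{j}$, where $(a)_{j}=a(a+1)\cdots(a+j-1)$. Then $\E p(R)=\E p^{*}(\varepsilon)$.

For odd $M$ the multiplier is a polynomial in $j$. So $p^{*}$ results from applying a fixed polynomial in $x\,\partial_{x}$ to $p$, and Markov's inequality gives $|p^{*}|\leq Cm^{C}$ on $[-b,b]$. For even $M$, apply this with $M+1$ and then multiply by $(M/2)_{j}/((M+1)/2)_{j}$. These numbers are the moments of a beta variable, so the last operation does not increase the supremum. Expanding $p^{*}$ in Chebyshev polynomials $T_{2j}(x/b)$, we obtain
\begin{equation}\label{eq:cheb}
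\mathcal{W}\leq\frac{C}{m}+Cm^{C}\max_{1\leq j\leq m}|\Delta\E T_{2j}(\varepsilon/b)|.
\end{equation}

\emph{Step 3: $b\leq1$.} It suffices to take $b=1$. The real part of $\log x$ is even, and its imaginary part is a constant plus an odd function. Hence $g=\operatorname{Re}(\Delta\Phi-\Delta c_{0})$ is the sum of the even terms in (\ref{eq:small}), and $\|g\|_{L^{2}(w)}\leq Cd^{c}$.

Let $w_{0}$ be the arcsine law on $[-1,1]$. The functions $\log|x+e|$, $|e|\leq1$, are bounded in $L^{2}(w_{0})$, and so is $g$. Splitting the integral at $|x|=1-\delta$ gives
$$
\|g\|_{L^{1}(w_{0})}\leq C(\delta^{-M/2}d^{c}+\delta^{1/4}).
$$
A suitable choice of $\delta$ makes this at most $Cd^{c}$, with a smaller $c$. The classical identity
$$
\int T_{2j}(x)\log|x+e|\,w_{0}(dx)=-\frac{T_{2j}(e)}{2j},\qquad |e|\leq1,\quad j\geq1,
$$
now yields $|\Delta\E T_{2j}(\varepsilon)|\leq Cjd^{c}$. In (\ref{eq:cheb}), take $m$ to be a small power of $1/d$.

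\emph{Step 4: $b>1$, odd case.} By (\ref{eq:phi}) and (\ref{eq:small}), $\|\Delta\Phi-q\|_{L^{2}(w)}\leq Cd^{c}$ for a polynomial $q$ of degree less than $K$ with bounded coefficients. Define $F$ by (\ref{eq:F}). It is bounded by $C$ on the upper half of the disc $|z|\leq6b$, and by $Cd^{c}$ on $[-1/2,1/2]$. The two-constants theorem gives $|F|\leq Cd^{c}$ on $|z-4ib|\leq b$. Cauchy's estimate for $F^{(K+1)}$ then gives
$$
|\Delta\E(z+\varepsilon)^{-K}|\leq Cd^{c}\qquad\text{for }|z-4ib|\leq b/2 .
$$
The function $\Delta\E(z+\varepsilon)^{-K}$ is holomorphic and bounded on the annulus $2b\leq|z|\leq7b$. Apply the two-constants theorem to this annulus with the last disc removed. It gives a bound $Cd^{c}$ on the circle $|z|=6b$.

The Laurent coefficients of this function are $\binom{-K}{j}\Delta\E\varepsilon^{j}$, so $|\Delta\E\varepsilon^{j}|\leq C(6b)^{j}d^{c}$. The absolute values of the coefficients of $T_{2j}$ sum to at most $9^{j}$. Thus (\ref{eq:cheb}) becomes $\mathcal{W}\leq C/m+C^{m}d^{c}$. Take $m$ to be a small multiple of $\log(1/d)$.
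\end{proof}

\begin{thm}\label{th:rate}
\leavevmode
\begin{enumerate}
\item If $b\leq1$, then $\mathcal{R}_{n}\leq Cn^{-c}$.
\item If $b>1$, then in the odd case $c/\log n\leq\mathcal{R}_{n}\leq C/\log n$.
\item If $b>1$, then outside the odd case $\mathcal{R}_{n}\geq c$.
\end{enumerate}
\end{thm}

\begin{proof}
\emph{Upper bounds.} Let $\bar\psi_{k}$ be the sample mean of $\psi_{k}$. Fix a sequence in $\mathcal{P}_{b}$ which is dense for the pseudometric $d$. Let $\hat\nu$ be its first member that minimizes $\sum_{k\in\Lambda}k^{-2}|\bar\psi_{k}-\E_{\hat\nu}\psi_{k}|$ to within $n^{-1/2}$. Since $|\psi_{k}|\leq1$, the triangle inequality gives $\E\,d(\hat\nu,\nu)\leq Cn^{-1/2}$. So $d(\hat\nu,\nu)\leq n^{-1/4}$ outside an event of probability at most $Cn^{-1/4}$. Now use Lemma \ref{lem:stab} and $\mathcal{W}\leq b$.

\emph{Lower bounds.} If $\nu_{+},\nu_{-}\in\mathcal{P}_{b}$ give $G$-shape laws at total variation distance $v$, Le Cam's two-point inequality gives
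$$
\mathcal{R}_{n}\geq\tfrac12\,\mathcal{W}(\nu_{+},\nu_{-})(1-nv).
$$
For part 3, let $h$ be constant on $[0,\omega b^{2}]$ and zero beyond. Compare it with $h+\delta D^{M/2}\varphi$, where $\varphi\neq0$ is smooth with compact support in $(\omega,\omega b^{2})$ and $\delta$ is small. Then $v=0$ by Theorems \ref{th:refl} and \ref{th:parity}.

For part 2, condition on $R=r>1$. The ray from the origin at angle $\theta$ to $\bA$ meets the sphere $\|\bZ-\bA\|=r$ once, at distance $x+\sqrt{r^{2}-1+x^{2}}$, where $x=\cos\theta$. Comparing area elements shows that $\bZ/\|\bZ\|$ has density
$$
\frac{\big(x+\sqrt{r^{2}-1+x^{2}}\big)^{M-1}}{r^{M-2}\sqrt{r^{2}-1+x^{2}}}
$$
with respect to the uniform law. Put $r_{0}=(1+b)/2$ and $\delta=(b-1)/8$. As a function of $r$, this density is holomorphic and bounded on $|r-r_{0}|\leq2\delta$, uniformly in $x\in[-1,1]$. On $|r-r_{0}|\leq\delta$ it is therefore within $C2^{-m}$ of a polynomial in $r$ of degree less than $m$.

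Let $\nu_{\pm}$ be the law of $r_{0}+\delta\cos\phi$ when $\phi$ has density $(1\pm\cos m\phi)/\pi$ on $(0,\pi)$. The two laws have the same moments of order less than $m$, so $v\leq C2^{-m}$. On the other hand,
$$
\mathcal{W}(\nu_{+},\nu_{-})=\frac{2\delta}{\pi m}\int_{0}^{\pi}|\sin m\phi|\sin\phi\,d\phi\geq\frac{c}{m}.
$$
Choose $m$ of order $\log n$ so that $nv\leq1/2$.
\end{proof}

\section{Particular models}\label{sec:models}

The Kotz type I generators are proportional to $y^{T-1}e^{-\beta y}$, with $\beta>0$ and $T>1-M/2$. The Gaussian model is the case $T=1$.

\begin{cor}\label{cor:kotz}
\leavevmode
\begin{enumerate}
\item In the odd case, a Gaussian shape distribution characterizes Gaussian errors within the elliptical family.
\item Outside the odd case, every Kotz type I $G$-shape distribution is also that of a model with bounded errors, and of a model with $\E R=\infty$.
\item Within the class of Kotz type I laws and normal scale mixtures, the reflection shape distribution always determines the generator.
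\end{enumerate}
\end{cor}

\begin{proof}
Part 1 follows from Theorem \ref{th:parity}. For part 2, combine that theorem with Theorem \ref{th:tail}, taking $g=0$ and $g(y)=y^{-(M+1)/2}$. For part 3, the function (\ref{eq:weyl}) is either a Laplace transform or a multiple of
$e^{-\beta t}\int_{0}^{\infty}u^{M/2-1}(u+t)^{T-1}e^{-\beta u}du$.
It is analytic for $t>0$, so its values on $(0,\omega)$ determine it.
\end{proof}

For $K=2$ the correspondence of Theorem \ref{th:refl} can be inverted explicitly. Identify $\bZ$ with $z\in\mathbb{C}^{N-1}$, in unitary coordinates for which $\bA=(1,0,\ldots,0)'$. The shape is the complex line through $z$, so $S=|z_{2}|^{2}/(|z_{1}|^{2}+|z_{2}|^{2})$ is a function of the shape.

\begin{thm}\label{th:plane}
If $K=2$, then $\Prob(S>t)=(1-t)\Prob(\rho^{2}>t)$ for $0<t<1$.
\end{thm}

\begin{proof}
We may condition on $R$. Recall that the mean of $\log|u+ve^{i\phi}|$ over $\phi$ is $\log\max(|u|,|v|)$. Apply this to $\sqrt{t}\,z_{1}+\sqrt{1-t}\,z_{2}$ in two ways. First, this variable is distributed as $\sqrt{t}+\rho e^{i\phi}$. Second, the argument of $z_{2}$ is uniform and independent of $(z_{1},|z_{2}|)$. Hence
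$$
\E\log\max(t,\rho^{2})=\E\log\max\{t|z_{1}|^{2},(1-t)|z_{2}|^{2}\}.
$$
Taking right derivatives gives $\Prob(\rho^{2}\leq t)/t=\Prob(S\leq t)/t-\Prob(S>t)/(1-t)$, which is the assertion.
\end{proof}

The complex Watson law with mode $\bA$ and concentration $\kappa>0$ has density proportional to $\exp(\kappa|z_{1}|^{2}/\|z\|^{2})$ with respect to the uniform shape law \citep{MD99}. It is defined directly on the shape space. Theorem \ref{th:plane} finds landmark errors that produce it exactly.

\begin{cor}
Let $K=2$, and let $\lambda$ have density proportional to $e^{\lambda}(\kappa-\lambda)^{N-3}$ on $(0,\kappa)$. Given $\lambda$, let the entries of $\bE$ be independent centred normals with variance $1/(2\lambda)$. Then the shape of $\bA+\bE$ has the complex Watson law with mode $\bA$ and concentration $\kappa$. No other law of $\lambda$ has this property.
\end{cor}

\begin{proof}
Under the uniform shape law, $S$ is uniform on $(0,1)$ and independent of $V=(|z_{1}|^{2}+|z_{2}|^{2})/\|z\|^{2}$. Also $B=V(1-S)=|z_{1}|^{2}/\|z\|^{2}$ has the beta law with parameters $1$ and $N-2$. Write $\E_{0}$ for expectation under the uniform law. Under the Watson law,
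$$
\Prob(S>t)=\frac{\E_{0}\int_{0}^{1-t}e^{\kappa Vu}\,du}{\E_{0}e^{\kappa B}}
=(1-t)\frac{\E_{0}e^{\kappa(1-t)B}}{\E_{0}e^{\kappa B}}=(1-t)\,\E e^{-\lambda t}.
$$
The normal mixture has $\Prob(\rho^{2}>t)=\E e^{-\lambda t}$, so by Theorem \ref{th:plane} it gives the same law to $S$.

Both shape laws are invariant under unitary maps of $(z_{2},\ldots,z_{N-1})$. Such a law is determined by that of $\sum_{j\geq2}|z_{j}|^{2}/|z_{1}|^{2}$, and $S/(1-S)$ is this ratio times an independent beta factor. Cancelling the factor shows that the two shape laws coincide. Uniqueness follows from part 3 of Corollary \ref{cor:kotz} and the uniqueness of Laplace transforms.
\end{proof}

\subsection{Example: the mouse vertebra models}

For the data analysed by \citet{DC10}, $N=6$, $K=2$ and $M=10$. By Corollary \ref{cor:even} and Theorem \ref{th:parity}, the shape distribution determines $h$ on $(0,\omega)$ and the five numbers $\int_{\omega}^{\infty}y^{j}h(y)\,dy$, $0\leq j\leq4$. It determines nothing more. The Gaussian and the two Kotz generators compared there remain distinguishable, by Corollary \ref{cor:kotz}.

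Their Gaussian estimate for the small group, with variance $50$, gives $\omega\approx70.4$. The undetermined region then has probability $\Prob(\chi^{2}_{10}>70.4)\approx4\times10^{-11}$, so the ambiguity is harmless for that fit. It is substantial for noisy figures: at $\omega=5$ the same probability is $0.89$.

We end with the limits of these results. The parameters $\bmu$, $\bSig$ and $\bTh$ have been held fixed. This strengthens the statements of non-uniqueness and the lower bounds, but it is a hypothesis in the uniqueness statements and the upper bounds. Figures with $N\leq K+1$ have not been treated, and the exponent in part 1 of Theorem \ref{th:rate} is not claimed to be optimal.

\end{document}
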